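# Viscosity Approximation for Split Variational Inclusion and Fixed Point Problems with Interleaved Families: Sharp Waiting Times

Claude

*Autonomous unpublished manuscript*

Abstract—**We study the viscosity method of Nimana and Petrot for a split variational inclusion and a sequence of nonexpansive mappings in Hilbert spaces, with step sizes in a compact subinterval of $(0,2/\|A\|^2)$. Their AKTT-condition forces the mappings to converge. We allow an interleaving of $K$ pointwise convergent sequences, each with the same fixed points in common as its limit has, and uniformly averaged if $K\ge2$. We then determine how long one of these sequences may go unused. For the weights $(n+1)^{-a}$, $0<a\le1$, a nondecreasing bound $\theta_n\to\infty$ on the waiting times guarantees strong convergence for all consistent problems exactly when $\theta_n=o(n^a)$ if $K=2$, and exactly when $\theta_n=O(n^{a/2})$ if $K\ge3$. The construction behind the second threshold also gives four closed convex cones for which an unrestricted product of metric projections does not converge weakly. Thus the Amemiya–Ando theorem does not extend to convex sets.**

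Index Terms—**Split variational inclusion problem, fixed point problem, viscosity approximation, waiting times, unrestricted products, strong convergence.**

## I. Introduction

The split feasibility problem of Censor and Elfving [9] asks for a point of one convex set whose image under a linear map lies in another. Byrne [8] solved it by the CQ-algorithm, and Moudafi [15] passed from convex sets to monotone operators. We consider the following form of the problem. Given real Hilbert spaces $H_1,H_2$, maximal monotone operators $B_i:H_i\to2^{H_i}$ and a bounded linear operator $A:H_1\to H_2$, find a point of

$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$

Kazmi and Rizvi [12] added a fixed point constraint and applied Moudafi's viscosity method [14]. Nimana and Petrot [16] treated a sequence $\{T_n\}$ of nonexpansive mappings, with common fixed point set $\Omega$, by the scheme

$$\begin{aligned}u_n&=J_\lambda^{B_1}\big(x_n+\gamma_nA^*(J_\lambda^{B_2}-I)Ax_n\big),\\ x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)T_nu_n,\end{aligned}\tag{1}$$

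where $f$ is a contraction. Their main theorem asserts strong convergence to $z=P_{\Omega\cap\Gamma}f(z)$ under the AKTT-condition of Aoyama et al. [2]. Under this condition $T_n$ converges to a single mapping with fixed point set $\Omega$, so all constraints are present at every late step.

For averaged mappings, the convergence of $T_n$ can be dropped. See Aoyama and Kohsaka [3] and the recent work of Sulaver [20] on $W$-mappings. In these results each constraint is still felt at every late step. Constraints used in turn are classical when the order is cyclic [4]. Unbounded waiting times occur in the quasi-cyclic orders studied by Tseng [21] for unanchored products. The Cauchy–Schwarz estimate used for such orders suggests, for (1), the restriction $\alpha_n\tau_n^2\to0$, where $\tau_n$ is the time needed to meet all constraints after step $n$.

Removing such restrictions is related to an old question. Amemiya and Ando [1] proved that products of orthogonal projections onto finitely many closed subspaces, taken in any order, converge weakly. Norm convergence can fail [13], [17], and for convex sets it already fails with two sets [11]. Dye and Reich [10] proved weak convergence for three closed convex sets with a common point. Borodin and Kopecká [7] record the case of a general finite family as open.

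In this paper, $\{T_n\}$ is an interleaving of $K$ sequences of the kind used in [16], uniformly averaged when $K\ge2$.

- For $K=2$ we give a necessary and sufficient condition on the order. It is far weaker than $\alpha_n\tau_n^2\to0$.
- For $K\ge3$ and nonincreasing weights we show that boundedness of $\alpha_n\tau_n^2$ suffices. For power weights no larger order of growth is admissible, even with three fixed firmly nonexpansive mappings.
- The same construction answers the question on unrestricted products in the negative, with the least possible number of sets. We know of no earlier counterexample.

## II. Preliminaries

All Hilbert spaces are real. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A mapping is ***$\beta$-averaged***, where $0<\beta<1$, if it equals $(1-\beta)I+\beta R$ with $R$ nonexpansive. It is ***firmly nonexpansive*** if it is $\frac12$-averaged. A $\beta$-averaged mapping $T$ satisfies

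$$\|Tx-y\|^2\le\|x-y\|^2-\tfrac{1-\beta}{\beta}\|x-Tx\|^2,\qquad y\in\mathrm{Fix}(T).\tag{2}$$

We use the following standard facts [5].

- Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator $B$. The resolvent $J_\lambda^B=(I+\lambda B)^{-1}$ is defined on $H$ and is firmly nonexpansive, with fixed point set $B^{-1}0$.
- If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$ (demiclosedness).

For a proper lower semicontinuous convex function $\varphi$ we write $\mathrm{prox}_\varphi=J_1^{\partial\varphi}$. The next estimate is of a type familiar from incremental proximal methods [6].

**Lemma 1** Let $1\le r\le3$, let $M_1,\dots,M_r$ be maximal monotone, and let $-v_k\in M_k\xi$. If $x_k=J_1^{M_k}x_{k-1}+e_k$ for $k=1,\dots,r$, then

$$\|x_r-\xi\|^2\le\Big\|x_0-\xi+\sum_kv_k\Big\|^2+6\Big(\sum_k\|v_k\|\Big)^2+\sum_k\big(\|e_k\|^2+2\langle e_k,x_k-\xi\rangle\big).$$

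*Proof:* Put $y_k=x_k-e_k$, $s_k=\|y_k-x_{k-1}\|$ and $V=\sum\|v_k\|$. Monotonicity gives $\langle x_{k-1}-y_k+v_k,y_k-\xi\rangle\ge0$. Hence

$$\|x_k-\xi\|^2\le\|x_{k-1}-\xi\|^2-s_k^2+2\langle v_k,y_k-\xi\rangle+2\langle e_k,x_k-\xi\rangle.$$

Sum over $k$, write $y_k-\xi=(x_0-\xi)+(y_k-x_0)$, and use

$$2\sum_k\langle v_k,y_k-x_0\rangle\le2V\sum_k(s_k+\|e_k\|)\le6V^2+\sum_k(s_k^2+\|e_k\|^2).\qquad\blacksquare$$

## III. Convergence Results

The hypothesis of [16] is that $\sum_n\sup_{x\in B}\|T_{n+1}x-T_nx\|<\infty$ for every bounded set $B$, and that the resulting pointwise limit has fixed point set $\Omega$. We replace it by the following one.

We call $\{T_n\}$ ***$K$-interleaved*** if $\mathbb N$ is partitioned into infinite classes $N_1,\dots,N_K$ and there are mappings $S_1,\dots,S_K$ such that

$$\lim_{n\in N_i}T_nx=S_ix\quad(x\in H_1),\qquad\mathrm{Fix}(S_i)=\bigcap_{n\in N_i}\mathrm{Fix}(T_n).$$

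The hypothesis of [16] implies this with $K=1$. The ***waiting time*** $\tau_n$ is the least integer $\tau$ such that $\{n,\dots,n+\tau-1\}$ meets every class.

**Theorem 1** Let $A,B_1,B_2$ be as in Section I, let $\lambda>0$, and let $f$ be a contraction of $H_1$. Let $\{T_n\}$ be a $K$-interleaved sequence of nonexpansive mappings of $H_1$ with $\Omega\cap\Gamma\ne\emptyset$. Suppose that

$$\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad\inf_n\gamma_n>0,\quad\sup_n\gamma_n<2/\|A\|^2.$$

If $K\ge2$, suppose also that all $T_n$ are $\beta$-averaged for one $\beta<1$. Assume one of the following:

(a) $K=1$ and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;

(b) $K=2$ and

$$\lim_{n\to\infty}\sum_{k=n}^{n+\tau_n-1}\alpha_k=0;\tag{3}$$

(c) $K\ge3$, $\{\alpha_n\}$ is nonincreasing, and $\sup_n\alpha_n\tau_n^2<\infty$.

Then, for every $x_1\in H_1$, the sequence (1) converges strongly to the unique point $z=P_{\Omega\cap\Gamma}f(z)$.

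Case (a) contains Theorem 1 of [16] for steps bounded away from zero. Its proof is a standard averaging argument, in the spirit of [18]. The contribution here lies in (b), (c) and their sharpness.

Two of the hypotheses need comment.

- Some lower restriction on $\gamma_n$ is needed, although none is stated in [16]. On $\mathbb R$, take $A=T_n=I$, $B_1=0$, $J_\lambda^{B_2}=0$, $f\equiv1$ and $\gamma_n=\alpha_n$. Then $x_{n+1}=\alpha_n+(1-\alpha_n)^2x_n\to\frac12$, whereas $z=0$. Vanishing steps are studied in [19].
- Averagedness cannot be omitted for $K=2$. Let $T_n$ alternate between a quarter turn $R$ of the plane and $R^{-1}$, with $B_1=B_2=0$, $f\equiv u\neq0$ and $\alpha_n=1/(n+1)$. Then $(n+2)x_{n+2}=nx_n+u+R^{-1}u$ for odd $n$, so $x_n\not\to0=z$.

Averagedness can always be arranged by replacing $T_n$ with $(I+T_n)/2$.

**Theorem 2** The following statements hold with $H_1=H_2$, $A=I$, $B_1=B_2=0$, a constant mapping $f$, and firmly nonexpansive mappings $T_n$ that fix $0$ and depend only on the class of $n$.

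(i) Let $K\ge2$ and let $\{\alpha_n\}\subset(0,1)$ tend to $0$. For every partition into $K$ infinite classes that violates (3), there is a problem on $\mathbb R$ for which (1) does not converge to $z$.

(ii) Let $K\ge3$ and $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. Let $\{\theta_n\}$ be positive and nondecreasing, with $\sup_n\alpha_n\theta_n^2=\infty$. Then there are a partition with $\tau_n\le\theta_n$ for all large $n$, and a problem on $\ell^2$, for which (1) does not converge strongly to $z$ from any starting point.

For $\alpha_n=(n+1)^{-a}$, condition (3) means $\tau_n=o(n^a)$. Thus a nondecreasing bound $\theta_n\to\infty$ on the waiting times guarantees convergence for all problems of Theorem 1 exactly in the following cases.

| Number of classes | Exact condition |
|---|---|
| $K=2$ | $\theta_n=o(n^a)$ |
| $K\ge3$ | $\theta_n=O(n^{a/2})$ |

The change at $K=3$ comes from the following configuration, constructed in Appendix B.

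**Lemma 2** In a separable Hilbert space $E$ there are vectors $w_0=0,w_1,w_2,\dots$ and $w_1^*,w_2^*,\dots$ such that:

(i) $\|w_k\|\le\frac14$, and $\langle w_l^*,w_k\rangle$ is $1$ for $k=l$ and $0$ otherwise;

(ii) $\langle w_k,w_l\rangle\ge0$, and for each $k$ this number vanishes for all but finitely many $l$;

(iii) $\langle w_{k+1}-w_k,w_l\rangle\ge0$ whenever $l\ge k$, or $l\equiv k$, or $l\equiv k+1\pmod 3$.

## IV. Some Applications

### A. Split Minimization with Several Groups of Constraints

Let $B_1=\partial\phi$ and $B_2=\partial\psi$, where $\phi,\psi$ are proper, lower semicontinuous and convex. Suppose that there are also $K\ge2$ countable families $\{R_{i,k}\}_{k\ge1}$ of nonexpansive mappings, and that only one family is available at each step. For $n\in N_i$ put

$$T_n=\frac12I+\frac1{2(1-2^{-n})}\sum_{k=1}^n2^{-k}R_{i,k}.$$

Assume that some common fixed point $x$ of all the $R_{i,k}$ minimizes $\phi$ while $Ax$ minimizes $\psi$. A convex combination, with positive coefficients, of nonexpansive mappings with a common fixed point fixes only their common fixed points. Hence $\{T_n\}$ is $K$-interleaved.

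With $\alpha_n=1/(n+1)$ and steps as in Theorem 1, the scheme converges strongly to such a point $x$. For two families it suffices that $\tau_n=o(n)$. For any finite number it suffices that $\tau_n=O(\sqrt n)$.

### B. Unrestricted Products of Projections

**Theorem 3** There are three continuous convex functions $\varphi_0,\varphi_1,\varphi_2$ on $\ell^2$, all minimized at $0$, and a sequence $x_{n+1}=\mathrm{prox}_{\varphi_{i(n)}}x_n$ that does not converge weakly. There are also four closed convex cones $C_0,\dots,C_3$ in $\ell^2$, one of them a hyperplane, and a sequence $x_{n+1}=P_{C_{i(n)}}x_n$ that does not converge weakly. In both sequences every index is used infinitely often.

By [10], the number four cannot be reduced.

## V. Conclusion

For uniformly averaged mappings, the single convergent sequence of [16] can be replaced by an interleaving of finitely many. With two classes, (3) characterizes the admissible orders. With three or more classes and power weights, the exact admissible growth of the waiting times is $O(\alpha_n^{-1/2})$. The latter statement concerns bounds on the waiting times. We do not characterize the individual admissible orders for $K\ge3$.

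## Appendix A
## Proof of Theorem 1

*Proof:* Put $F=\Omega\cap\Gamma$ and $F_i=\mathrm{Fix}(S_i)\cap\Gamma$, so that $F=\bigcap_iF_i$. The set $F$ is closed and convex, and the contraction $P_Ff$ has a unique fixed point $z$. After translating $H_1$ and $H_2$ we may assume $z=0$. Then $c=f(0)$ satisfies $\langle c,y\rangle\le0$ for $y\in F$.

Write $y_n=T_nu_n$, and $\alpha(Q)=\sum_{n\in Q}\alpha_n$ for an interval $Q$ of integers. The letter $C$ denotes constants independent of the indices.

**Step 1.** We collect the basic estimates.

Let $r_n=(I-J_\lambda^{B_2})Ax_n$ and $v_n=x_n-\gamma_nA^*r_n$. For $y\in\Gamma$, firm nonexpansiveness gives $\langle r_n,Ax_n-Ay\rangle\ge\|r_n\|^2$, and then

$$\|u_n-y\|^2\le\|x_n-y\|^2-\gamma_n(2-\gamma_n\|A\|^2)\|r_n\|^2-\|u_n-v_n\|^2.\tag{4}$$

Let $U=J_\lambda^{B_1}(I+\gamma_1A^*(J_\lambda^{B_2}-I)A)$. The same calculation shows that $U$ is nonexpansive and that $\mathrm{Fix}(U)=\Gamma$.

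If $\varrho<1$ is the contraction constant of $f$, then $\|x_{n+1}-\alpha_nc\|\le(1-(1-\varrho)\alpha_n)\|x_n\|$. Hence $\{x_n\}$ is bounded, $x_{n+1}-y_n=O(\alpha_n)$, and

$$\|x_{n+1}\|^2\le(1-(1-\varrho)\alpha_n)\|x_n\|^2+2\alpha_n\langle c,x_{n+1}\rangle.\tag{5}$$

Let $H_0$ be the closed span of $\{x_n\}$, and let $s_0=0,s_1,\dots$ be dense in $F\cap H_0$. Define

$$D_n=\sum_{k\ge0}\frac{\|x_n-s_k\|^2-\|y_n-s_k\|^2}{2^k(1+\|s_k\|)}.$$

Every term is nonnegative. Replacing $y_n$ by $x_{n+1}$ and telescoping gives

$$\sum_{n\in Q}D_n\le C(1+\alpha(Q))\tag{6}$$

for every interval $Q$. The term $k=0$, together with (4) and (2), gives

$$\|x_n-u_n\|^2+\|x_n-Ux_n\|^2\le CD_n,\qquad\text{and}\qquad\|x_n-y_n\|^2\le CD_n\ \text{ if }K\ge2.\tag{7}$$

**Step 2.** We reduce the theorem to the following assertion: whenever the intervals $Q_j$ satisfy $\min Q_j\to\infty$ and $\alpha(Q_j)\to1$,

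$$\limsup_j\sum_{n\in Q_j}\alpha_n\langle c,x_{n+1}\rangle\le0.\tag{8}$$

Let $\rho=\limsup\|x_n\|$, and choose such intervals $Q_j=[p_j,q_j)$ with $\|x_{q_j}\|\to\rho$. Summing (5) and using (8) gives $\sum_{Q_j}\alpha_n\|x_n\|^2\to0$. On the other hand, $\|x_n\|\ge\|x_{q_j}\|-\|c\|\,\alpha([n,q_j))$ on $Q_j$. These two facts force $\rho=0$.

**Step 3.** We prove (8) in case (a).

By (6) and the Cauchy–Schwarz inequality, $\sum_{Q_j}\alpha_n\sqrt{D_n}\to0$. For fixed $y\in H_1$, (7) shows that both $\|x_{n+1}-S_1y\|$ and $\|x_n-Uy\|$ are at most $\|x_n-y\|+C\sqrt{D_n}+o(1)$. Summation by parts gives $\sum_{Q_j}\alpha_n(a_{n+1}-a_n)\to0$ for every bounded sequence $\{a_n\}$. Therefore, for $W=S_1$ and for $W=U$,

$$\limsup_j\sum_{n\in Q_j}\alpha_n\big(\|x_{n+1}-Wy\|^2-\|x_{n+1}-y\|^2\big)\le0.$$

The bracket is affine in $x_{n+1}$. Hence every weak cluster point $\bar x$ of $\sum_{Q_j}\alpha_nx_{n+1}$ satisfies $\|\bar x-Wy\|\le\|\bar x-y\|$ for all $y$. Taking $y=\bar x$ gives $\bar x\in F$, and (8) follows.

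**Step 4.** We record two facts for $K\ge2$. Facts of this kind underlie the arguments of [7], [10].

(P1) *If $n_j\in N_i$, $n_j\to\infty$, $D_{n_j}\to0$ and $x_{n_j}\rightharpoonup w$, then $w\in F_i$.*

Indeed, $w\in\Gamma$ by (7) and demiclosedness. Also $\|x_{n_j}-S_iw\|\le\|x_{n_j}-w\|+o(1)$ by (7). Squaring and passing to the limit gives $S_iw=w$.

(P2) *Suppose that $\sum_{p_j\le n<q_j}(\alpha_n+D_n)\to0$, $x_{p_j}\rightharpoonup w$ and $x_{q_j}\rightharpoonup w'$. If $y\in F_i$ for every class $N_i$ met by these intervals, then $\langle w'-w,y\rangle\ge0$. If $y\in F\cap H_0$, then $\langle w'-w,y\rangle=0$.*

Indeed, $\|x_{q_j}-s_k\|^2-\|x_{p_j}-s_k\|^2\to0$ for every $k$. Subtracting the case $k=0$ gives the second assertion by density. For the first, square the inequality $\|x_{q_j}-y\|\le\|x_{p_j}-y\|+o(1)$ and again subtract the case $k=0$.

**Step 5.** We prove (8) in case (b).

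Let $n^+=n+\tau_n-1$, the first index after $n$ in the other class, and put $E_n=\sum_{k=n}^{n^+}D_k$. Suppose that $E_{n_j}\to0$ and $x_{n_j}\rightharpoonup w$, where $n_j\to\infty$ within one class $N_i$. Then $w\in F_i$.

Along a subsequence, $x_{n_j^+}\rightharpoonup w'$, and also $x_{n_j^+-1}\rightharpoonup w'$ by (7). These two indices lie in different classes, so $w'\in F$ by (P1). By (3) and (P2), $\langle w'-w,w\rangle\ge0$ and $\langle w'-w,w'\rangle=0$. Thus $w=w'\in F$. Moreover, $x_{n_j+1}\rightharpoonup w$.

It follows that for each $\varepsilon>0$ there is $\eta>0$ such that $\langle c,x_{n+1}\rangle\le\varepsilon$ for all large $n$ with $E_n<\eta$. By (3) and (6), the indices $n\in Q_j$ with $E_n\ge\eta$ lie in at most $C/\eta$ maximal runs of a single class. By (3), their total weight tends to zero. This proves (8).

**Step 6.** In case (c), we compare the weak limits at the two ends of a block.

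Choose $L\ge1$ with $\tau_n\le L\alpha_n^{-1/2}$. Put

$$n_1=1,\quad b_m=\sqrt{\alpha_{n_m}},\quad n_{m+1}=n_m+\lceil L/b_m\rceil,\quad P_m=[n_m,n_{m+1}).$$

Each block $P_m$ meets every class, $b_m\downarrow0$, and

$$2b_{m+1}-b_m\le b_{m+1}^2/b_m\le\alpha(P_m)\le2Lb_m.\tag{9}$$

Set $R_m=b_m^{-1}\sum_{P_m}D_n$ and $G_m=\max_{n\in P_m}\max\{\langle c,x_{n+1}\rangle,0\}$.

*Claim. Suppose that, along a subsequence, $R_m$ is bounded, $x_{n_m}\rightharpoonup w$, $x_{n_{m+1}}\rightharpoonup w'$ and $G_m\to G$. Then $\|w'\|\ge\|w\|$, and equality implies $G=0$.*

For $t\in[0,1]$ let $n_m(t)=n_m+\lfloor t|P_m|\rfloor$. Along the subsequence, $\sum_{P_m}(\alpha_n+D_n)\to0$ and $|P_m|\sum_{P_m}D_n\le2LR_m$. Thus (7) gives, uniformly in $s$ and $t$,

$$\|x_{n_m(t)}-x_{n_m(s)}\|\le C|t-s|^{1/2}+o(1).$$

After a diagonal extraction, there is a norm-continuous path $w(\cdot)$ from $w$ to $w'$ such that $x_{n_m(t_m)}\rightharpoonup w(t)$ whenever $t_m\to t$.

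Fix $t<1$. There is $\eta>0$ such that, for large $m$, all indices $n_m(s)$ with $t\le s\le t+\eta$ belong to classes $N_i$ with $w(t)\in F_i$. Otherwise, since there are finitely many classes, (P1) would be contradicted. Now (P2) with $y=w(t)$ gives

$$\|w(s)\|^2\ge\|w(t)\|^2+\|w(s)-w(t)\|^2,\qquad t\le s\le t+\eta.$$

By continuity, $\|w(\cdot)\|$ is nondecreasing. If $\|w'\|=\|w\|$, the path is locally constant to the right, and hence constant. Since $P_m$ meets every class, (P1) then gives $w\in F$, and so $G=0$. The claim is proved.

**Step 7.** We prove (8) in case (c).

Let $\mathcal M_j$ be the set of $m$ for which $P_m$ meets $Q_j$. By (9) and (6), the sums $\sum_{\mathcal M_j}b_m$ and $\sum_{\mathcal M_j}b_mR_m$ are bounded. By (9), it suffices to show that $\sum_{\mathcal M_j}b_mG_m\to0$.

Let $\mathcal B$ be a closed ball of $H_0$ containing $\{x_n\}$, with its compact metrizable weak topology. Let $\nu_j$ be the measure on $\mathcal B\times\mathcal B\times[0,\infty]\times[0,C]$ that places mass $b_m$ at $(x_{n_m},x_{n_{m+1}},R_m,G_m)$ for each $m\in\mathcal M_j$. Let $\nu$ be any weak cluster point of $\{\nu_j\}$, and denote the coordinates by $(w,w',R,G)$.

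Since $b_m\downarrow0$, the first two marginals of $\nu$ coincide. The norm is a bounded Borel function on $\mathcal B$, so

$$\int(\|w'\|-\|w\|)\,d\nu=0.$$

By lower semicontinuity, $\int R\,d\nu<\infty$, so $R<\infty$ almost everywhere. Every point of the support of $\nu$ is a limit of atoms with $m\to\infty$. The claim therefore gives $\|w'\|\ge\|w\|$ almost everywhere. Hence equality holds and $G=0$ almost everywhere. Thus $\int G\,d\nu_j\to0$, as required. ■

## Appendix B
## Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2:* Let $h(t)\in L^2(\mathbb R)$ be the translate by $t$ of the normalized tent function on $[-1,1]$. Then $h$ is Lipschitz and $\langle h(s),h(t)\rangle=\kappa(t-s)$, where $\kappa$ is a multiple of the cubic B-spline. Thus $\kappa$ is even, nonincreasing on $[0,\infty)$ and zero outside $[-2,2]$, with $\kappa(0)=1$ and $|\kappa'(t)|\le C|t|$.

Divide the positive integers into consecutive blocks $Q_j$, $j\ge j_0$, of lengths $L_j=4^{j^2}$. The constants below do not depend on $j_0$. Put $t_0=0$ and, for $k\in Q_j$,

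$$t_k=t_{k-1}+\frac1{jL_j},\qquad\varepsilon_k=\frac1{j^2L_j},\qquad h_k=h(t_k).$$

Then $t_k\to\infty$, the increments of $t_k$ are nonincreasing, and $\sum\varepsilon_k<\infty$. Let $l[r]$ denote the member of $\{l-1,l,l+1\}$ that is congruent to $r$ modulo $3$.

Let $E=L^2\oplus\ell^2\oplus\bigoplus_{j_0\le i<j}(L^2)^3$ and $c_{ij}=(L_iL_j)^{-1/4}$. For $k\in Q_j$, define $z_k\in E$ by the following components, all others being zero:

- $h_k$ in $L^2$, and $\sqrt{\varepsilon_k}\,e_k$ in $\ell^2$, where $\{e_k\}$ is the standard basis;
- in the summand $(j,j')$ with $j'>j$, the triple with $c_{jj'}h_k$ in position $k\bmod3$ and zeros elsewhere;
- in the summand $(i,j)$ with $i<j$, the triple $c_{ij}^{-1}(h_{k[r]}-h_k)_{r=0,1,2}$.

The components other than the first have total squared norm at most

$$\frac1{L_j}\Big(\frac1{j^2}+\sum_{j'>j}2^{j^2-j'^2}+\frac C{j^2}\sum_{i<j}2^{i^2-j^2}\Big)\le C\varepsilon_k.$$

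Consequently $G(k,l)=\langle z_k,z_l\rangle$ satisfies

$$G(k,l)=\begin{cases}\kappa(t_{l[k]}-t_k)&\text{if $l$ is in a later block than $k$},\\ \kappa(t_l-t_k)+O(\varepsilon_k)&\text{if $k$ and $l$ are in the same block}.\end{cases}\tag{10}$$

For large $j_0$, the matrix $G$ is therefore nonnegative, with finitely many nonzero entries in each row. We compare $G(k+1,l)$ with $G(k,l)$ for the pairs in (iii) with $k,l\ge1$. There are three cases.

*The index $l$ is in a later block than $k+1$.* Then $k+1\le l[k+1]\le l[k]+1$. Hence $0\le t_{l[k+1]}-t_{k+1}\le t_{l[k]}-t_k$, and $G(k+1,l)\ge G(k,l)$.

*The index $l$ is in an earlier block than $k$.* Then $l\equiv k$ or $l\equiv k+1$. In both cases $k[l]=(k+1)[l]$, so $G(k+1,l)=G(k,l)$.

*The index $l$ is in the block of $k$ or of $k+1$.* If $k\in Q_j$, then $|t_l-t_k|\le2/j$. By (10) and $|\kappa'(t)|\le C|t|$, both entries equal $\kappa(t_l-t_k)+O(\varepsilon_k)$. For large $j_0$, both are at least $\frac12$.

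In all cases $(1+C\varepsilon_k)G(k+1,l)\ge G(k,l)$, with one constant $C$. Put $r_{k+1}=(1+C\varepsilon_k)r_k$, where $r_1>0$ is small, and set

$$w_k=r_kz_k,\qquad w_k^*=e_k/(r_k\sqrt{\varepsilon_k}).$$

Since $\{r_k\}$ is bounded, (i)–(iii) follow. The cases of (iii) with $k=0$ or $l=0$ follow from (ii). ■

*Proof of Theorem 2:* For (i), there are $\varepsilon>0$ and a class $N_i$ that is missed by arbitrarily late intervals of weight at least $\varepsilon$. On $\mathbb R$, let $T_n=0$ for $n\in N_i$ and $T_n=I$ otherwise. Take $f\equiv1$ and $x_1=0$. Then $z=0$ and $x_n\in[0,1]$. For $n\notin N_i$ we have $1-x_{n+1}=(1-\alpha_n)(1-x_n)$. Thus $\limsup x_n\ge1-e^{-\varepsilon}$.

We prove (ii) in five steps. Steps 1 and 2 also serve for Theorem 3.

**Step 1.** We construct coloured curves on the unit sphere of $H=E\oplus\ell^2$.

Let $\Lambda(p)$ be the set of $l\ge1$ within distance $2$ of some $k$ with $\langle w_k,w_p\rangle\ne0$. This set is finite, and $\min\Lambda(p)\to\infty$ as $p\to\infty$. Choose multiples of three $p_1<p_2<\cdots$ such that $\min\Lambda(p_1)>3$ and $\min\Lambda(p_{m+1})>\max\Lambda(p_m)$.

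Fix $m$ and write $p=p_m$. The $m$th curve uses unit vectors $g_0,\dots,g_p,g_*$ in the second summand of $H$. The vectors $g_1,\dots,g_p$, taken over all $m$, are orthonormal. The other two are chosen in one of two ways.

- *Closed version:* $g_0=g_*=-g_{p-1}$.
- *Open version:* the vectors $g_0$ are further members of the orthonormal system, and $g_*$ is the vector $g_0$ of curve $m+1$.

Put $X_k=w_k+(1-\|w_k\|^2)^{1/2}g_k$. For $0\le k<p$, the ***ordinary arc*** number $k$ joins $X_k$ to $X_{k+1}$:

$$\xi(s)=w(s)+b(s)\big(\cos\tfrac{\pi s}2\,g_k+\sin\tfrac{\pi s}2\,g_{k+1}\big),\qquad0\le s\le1.$$

Here $w(s)=(1-s)w_k+sw_{k+1}$ and $b(s)=(1-\|w(s)\|^2)^{1/2}$. The curve ends with the ***exit arc***

$$\zeta(t)=\cos\tfrac{\pi t}2\,X_p+\sin\tfrac{\pi t}2\,g_*,\qquad0\le t\le1.$$

All arcs have speed between $1$ and $2$, and their second derivatives are bounded by an absolute constant.

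Define $\sigma$ on $\mathbb Z/3$ by $\sigma(0)=\sigma(1)=1$ and $\sigma(2)=-2$. Put $\hat w_l=w_l^*$ for $l\ne p$, and $\hat w_p=w_p^*-(1-\|w_p\|^2)^{-1/2}g_p$. With a constant $M\ge0$ to be chosen, let

$$d_i=3\sum_{l\in\Lambda(p)}\sigma(l-i)\hat w_l+M\big(\sigma(1-i)g_1+\sigma(p-1-i)w_{p-1}^*\big).\tag{11}$$

Then $d_0+d_1+d_2=0$, and each $d_i$ is orthogonal to $X_p$ and $g_*$. The term containing $M$ has nonnegative inner product with every point of every ordinary arc whose number is congruent to $i$.

An ***element of colour $i\in\mathbb Z/3$*** is either

- a pair $(\xi(s),\xi'(s))$ on an ordinary arc with $k\equiv i$, or
- a pair $(\zeta(t),\frac13\zeta'(t)+d_i)$ on an exit arc.

Each element $(\xi,v)$ satisfies $\|\xi\|=1$ and $\langle v,\xi\rangle=0$. At each parameter of an arc, the one or three vectors $v$ add up to the derivative of the arc.

**Step 2.** We show that, in both versions, two elements $(\xi,v)$ and $(\tilde\xi,\tilde v)$ of the same colour $i$ satisfy the following relations.

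(R1) *If they lie on distinct ordinary arcs, then $\langle v,\tilde\xi\rangle\ge0$.*

The components of the two arcs in the second summand are orthogonal. In the closed version this uses $3\mid p$. The inequality is then Lemma 2(iii).

(R2) *If they lie on the same arc, at parameters $s\le t$ respectively, then $\langle v,\tilde\xi\rangle\ge0$ and $\langle v,\tilde\xi\rangle+\langle\tilde v,\xi\rangle\ge0$.*

Put $r=t-s$. On an exit arc the two inner products are $\pm\frac\pi6\sin\frac{\pi r}2$.

On an ordinary arc, put $\Delta=w_{k+1}-w_k$ and $q(s)=\langle\Delta,w(s)\rangle$. Then $q$ is nonnegative and nondecreasing, and $b'=-q/b$. Hence

$$\langle v,\tilde\xi\rangle=q(t)-q(s)\frac{b(t)}{b(s)}\cos\tfrac{\pi r}2+\tfrac\pi2b(s)b(t)\sin\tfrac{\pi r}2\ge0.$$

We have $b(s)^2-b(t)^2=r(q(s)+q(t))$ and $q(t)-q(s)=r\|\Delta\|^2$. These identities give

$$\langle v,\tilde\xi\rangle+\langle\tilde v,\xi\rangle=(q(s)+q(t))\Big[1-\cos\tfrac{\pi r}2\Big(1+\frac{(b(s)-b(t))^2+r^2\|\Delta\|^2}{2b(s)b(t)}\Big)\Big].$$

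The fraction is at most $r^2$, because $\|\Delta\|\le\frac12$, $|b'|\le\frac12$ and $b^2\ge\frac{15}{16}$. Also $0\le\cos\frac{\pi r}2\le1-r^2$. So the bracket is nonnegative.

(R3) *If $\tilde\xi$ lies on the exit arc of a later curve than that of $\xi$, then $\langle v,\tilde\xi\rangle=\langle\tilde v,\xi\rangle=0$.*

This follows from Lemma 2(i) and the separation of the sets $\Lambda(p_m)$.

(R4) *Let $\xi$ lie on the exit arc of curve $m$. Let $\tilde\xi$ lie on an ordinary arc of a curve $\tilde m\ge m$, other than the two arcs adjacent to that exit arc. Then $\langle v,\tilde\xi\rangle+\mu\langle\tilde v,\xi\rangle\ge0$ for all $\mu\in[0,1]$.*

Let $k$ be the number of the ordinary arc. By (11), $\langle d_i,\tilde\xi\rangle\ge0$. If $k,k+1\in\Lambda(p_m)$, this inner product is at least $3$, while the remaining terms have absolute value at most $\frac\pi6+2$. Otherwise $w_k$ and $w_{k+1}$ are orthogonal to $w_{p_m}$, and $k\ne p_m-2$. The ordinary arc is then orthogonal to the plane of the exit arc, so the remaining terms vanish.

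**Step 3.** We define the three mappings, using the closed version.

We first choose $M$, for each $m$, so that (R4) with $\mu=1$ also holds on the adjacent arcs $p-1$ and $0$. Let $\xi=\zeta(t)$. At the junction $\tilde\xi=X_p$ of arc $p-1$, the relation $g_*=-g_{p-1}$ gives

$$\langle v,\tilde\xi\rangle+\langle\tilde v,\xi\rangle=\big(-\tfrac\pi6+\tfrac\pi2b(1)\big)\sin\tfrac{\pi t}2\ge0.$$

At the junction $\tilde\xi=X_0$ of arc $0$, the same expression equals $\frac\pi6\cos\frac{\pi t}2\ge0$.

For $M=0$, the expression is Lipschitz in the parameter $s$ of the ordinary arc, uniformly in $t$. The term containing $M$ adds $M(1-s)$ on arc $p-1$, and $Mb(s)\sin\frac{\pi s}2\ge Ms/2$ on arc $0$. So a large $M$ works. Fix it, and let $V_m\ge1$ bound $\|v\|$ over the elements of curve $m$.

Let $\delta_1\ge\delta_2\ge\cdots>0$; these numbers are fixed in Step 4. Give each element of curve $m$ the factor $\delta=\delta_m$, except on ordinary arc $2$, where $\delta=\delta_m/p_m$. Let $\mathcal A_i$ consist of $(0,0)$ and all pairs $(\xi,-\delta v)$ with $(\xi,v)$ of colour $i$. We have

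$$\langle-\delta v+\tilde\delta\tilde v,\ \xi-\tilde\xi\rangle=\delta\langle v,\tilde\xi\rangle+\tilde\delta\langle\tilde v,\xi\rangle.$$

By (R1)–(R4) and the choice of $M$, the set $\mathcal A_i$ is monotone. Extend it to a maximal monotone operator $M_i$, and let $J_i=J_1^{M_i}$. Each $J_i$ is firmly nonexpansive and fixes $0$.

Take $f\equiv u$, where $u=w_2\ne0$. If $y$ is a common fixed point of the $J_i$, monotonicity gives $\langle v,y\rangle\ge0$ for every element. Thus $\langle\cdot,y\rangle$ is nondecreasing along each closed curve, and hence constant on it. As $m\to\infty$, $X_2-X_0\rightharpoonup u$. So $\langle u,y\rangle=0$, and therefore $z=0$.

**Step 4.** We choose the order.

We shall take $\delta_m=1/q_m$ with $q_m$ an integer. A ***circuit*** traverses curve $m$ in parameter increments $\delta$, where $\delta$ is the factor of the current arc. Each increment is a ***round***. A round on ordinary arc $k$ consists of one use of $J_{k\bmod3}$. A round on the exit arc consists of $J_0,J_1,J_2$ in turn. A circuit thus has $\ell_m=(2p_m+2)q_m$ steps, and at least one third of them belong to arc $2$.

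Since $\sup\alpha_n\theta_n^2=\infty$, we can choose $n_m\ge3K$ recursively, as large as we wish, so that $q_m=\lceil mV_m\alpha_{n_m}^{-1/2}\rceil$ satisfies

$$q_m\ge\max\{K,q_{m-1}\},\qquad\ell_m+3K\le\theta_{n_m},\qquad\alpha_{n_m}\ell_m\le1/m.$$

Let $W_m$ be the interval that starts at $n_m+3K$ and consists of $\lfloor1/(\alpha_{n_m}\ell_m)\rfloor$ consecutive circuits. Take $n_{m+1}>\max W_m$. Then

$$\alpha_{n_m}|W_m|\to1,\qquad V_m^2\delta_m^2|W_m|\to0,\qquad\tfrac13\alpha_{n_m}\le\alpha_n\le\alpha_{n_m}\ \text{ on }W_m.\tag{12}$$

Outside these intervals, use $J_0,J_1,J_2$ cyclically. This defines $T_n$. The occurrences of $J_1$ and of $J_2$ form two classes. Distribute those of $J_0$ cyclically among the other $K-2$ classes. Then $\tau_n\le\ell_m+3K\le\theta_n$ for $n_m\le n\le\max W_m$, and $\tau_n\le3K$ elsewhere.

**Step 5.** We show that $x_n\not\to0$.

Suppose that $x_n\to0$. Scheme (1) reads $x_{n+1}=T_nx_n+e_n$, where $e_n=\alpha_n(u-T_nx_n)=\alpha_nu+o(\alpha_n)$.

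Consider a round in $W_m$. Let it occupy the indices $[n,n')$, and let its piece of curve run from $\xi^-$ to $\xi$. The elements at $\xi$ satisfy $\xi-\delta\sum v=\xi^-+O(\delta_m^2)$. Put $\xi_k=\xi$ for $n\le k<n'$. Lemma 1 gives

$$\|x_{n'}-\xi\|^2\le\|x_n-\xi^-\|^2+CV_m^2\delta_m^2-2\sum_{k=n}^{n'-1}\alpha_k\big(\langle u,\xi_k\rangle+o(1)\big),$$

where $C$ does not depend on $m$, and the $o(1)$ is uniform on $W_m$ as $m\to\infty$.

Sum over all rounds in $W_m$. The squared distances telescope, and those at the two ends both tend to $1$. By (12),

$$\limsup_m\sum_{k\in W_m}\alpha_k\langle u,\xi_k\rangle\le0.$$

However, $\langle u,\xi_k\rangle\ge0$ for all $k$ by Lemma 2(ii), and $\langle u,\xi_k\rangle\ge\|u\|^2$ on arc $2$ by Lemma 2(iii). By (12), the lower limit of the same sums is at least $\|u\|^2/9$. This is a contradiction. ■

## Appendix C
## Proof of Theorem 3

*Proof:* We make a few mappings imitate many projections by giving those projections widely separated time scales. This device is adapted from the counterexamples to norm convergence in [11], [13], [17].

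**Step 1.** We construct one curve with a forward monotonicity property.

Use the open version of Appendix B, with $M=0$. The curves join to a path $X:[0,\infty)\to H$, with each arc occupying a unit interval. We claim that

$$\langle v,\tilde\xi\rangle\ge0\quad\text{whenever $(\tilde\xi,\tilde v)$ has the same colour as $(\xi,v)$ and comes no earlier.}\tag{13}$$

Relations (R1)–(R4) cover all but two cases.

In the first case, $\xi$ is on ordinary arc $k$ and $\tilde\xi$ is on the exit arc of the same curve. Then $\langle v,g_*\rangle=0$. Moreover, $\langle v,X_p\rangle\ge0$, by Lemma 2(iii) if $k<p-1$ and by (R2) if $k=p-1$.

In the second case, $\xi$ is on an exit arc and $\tilde\xi$ is on arc $0$ of the next curve. Only the components along $g_*$ contribute, and both are nonnegative. This proves (13).

**Step 2.** We define the functions.

Subdivide the unit intervals into pieces $[t_{j-1},t_j]$, $j\ge1$, of lengths $h_j$. We can make $\sum_jh_j^2$ as small as we wish. Let $I_j$ be the set of colours of the arc containing the $j$th piece. For $i\in I_j$, let $(X(t_j),v_{j,i})$ be the corresponding element of that arc, and put $V_j=\max_i\|v_{j,i}\|$. With $r_-=\max\{-r,0\}$, define

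$$\varphi_i(x)=\frac12\sum_{j:\,i\in I_j}c_j\big(\langle v_{j,i},x\rangle_-\big)^2.$$

The numbers $c_j>0$ will be chosen recursively, with $\sum c_jV_j^2<\infty$. Let $\varphi_i^j$ denote the sum restricted to indices at most $j$.

Write $X'(t_j)$ for the left derivative. On the $j$th piece put $\rho(s)=-\langle X'(t_j),X(s)\rangle/|I_j|$. If the pieces are short enough, Taylor's formula gives $0<\rho(s)\le2$ on $[t_{j-1},t_j)$. By (13), and because the $d_i$ are orthogonal to their exit arc,

$$\nabla\varphi_i^j(X(s))=-c_j\rho(s)v_{j,i}\qquad(i\in I_j,\ t_{j-1}\le s<t_j).\tag{14}$$

**Step 3.** We show that, for every sufficiently small $c_j$, a finite composition of the mappings $\mathrm{prox}_{\varphi_i^j}$, $i\in I_j$, sends $X(t_{j-1})$ to within $Ch_j^2$ of $X(t_j)$. Here $C$ is an absolute constant.

Put $s_0=t_j-h_j^2$, $\eta_\nu=c_j\rho(s_\nu)$ and $s_{\nu+1}=s_\nu-\eta_\nu$. Stop at the last index $N$ with $s_N\ge t_{j-1}$. This index is finite, since $\rho$ has a positive minimum on $[t_{j-1},s_0]$. Also $\|X(t_{j-1})-X(s_N)\|\le4c_j$.

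Start at $X(t_{j-1})$ and perform rounds numbered $\nu=N-1,\dots,0$. Each round applies $\mathrm{prox}_{\varphi_i^j}$ once for every $i\in I_j$. Let $a_{\nu+1}$ be the distance to $X(s_{\nu+1})$ before round $\nu$, and $a_\nu$ the distance to $X(s_\nu)$ after it. We have

$$\|X(s_\nu)-\eta_\nu X'(t_j)-X(s_{\nu+1})\|\le C\eta_\nu h_j.$$

Hence (14) and Lemma 1 give

$$a_\nu^2\le(a_{\nu+1}+C\eta_\nu h_j)^2+54V_j^2\eta_\nu^2.$$

Since $\sum_{\nu<N}\eta_\nu\le h_j$ and $\eta_\nu\le2c_j$, induction yields

$$a_0\le4c_j+Ch_j^2+(108V_j^2c_jh_j)^{1/2}.$$

Finally, $\|X(s_0)-X(t_j)\|\le2h_j^2$, and the assertion follows. For small $c_j$ we also have $N\ge1$.

**Step 4.** We pass to the full functions.

Let $L_j$ be the number of factors in the $j$th composition. It does not depend on the later coefficients. We can therefore choose the coefficients recursively so that Step 3 applies and

$$\sum_{l>j}c_lV_l^2\le h_j^2/L_j\qquad\text{for every }j.$$

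For differentiable convex $\chi$, the point $y=\mathrm{prox}_\varphi x$ satisfies $y=\mathrm{prox}_{\varphi+\chi}(x+\nabla\chi(y))$. All our mappings fix $0$ and preserve the unit ball. On that ball, $\mathrm{prox}_{\varphi_i}$ and $\mathrm{prox}_{\varphi_i^j}$ therefore differ by at most $h_j^2/L_j$. So the $j$th composition, formed with the full functions, sends $X(t_{j-1})$ to within $(C+1)h_j^2$ of $X(t_j)$.

Start at $X(0)$ and apply these compositions in succession. Each index is used infinitely often. By nonexpansiveness, the orbit is within $(C+1)\sum_lh_l^2$ of $X(t_j)$ after the $j$th composition. Choose the subdivision so that this bound is less than $\|w_2\|/3$.

On every curve, $\langle X_0,w_2\rangle=0$ and $\langle X_2,w_2\rangle=\|w_2\|^2$. Hence $\langle x_n,w_2\rangle$ is infinitely often below $\frac13\|w_2\|^2$ and infinitely often above $\frac23\|w_2\|^2$. The orbit does not converge weakly.

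**Step 5.** We pass to projections.

The function $\psi_i=\sqrt{2\varphi_i}$ is the $\ell^2$ norm of a sequence of nonnegative sublinear functions. It is therefore sublinear, and it is continuous. In $H\times\mathbb R\cong\ell^2$, let $C_i$ be its epigraph for $i=0,1,2$, and let $C_3=H\times\{0\}$. These four sets are closed convex cones.

The projection of $(x,0)$ onto $C_i$, $i\le2$, is $(y,\psi_i(y))$, where $y$ minimizes $\|y-x\|^2+2\varphi_i(y)$. Thus

$$P_{C_3}P_{C_i}(x,0)=(\mathrm{prox}_{\varphi_i}x,0).$$

The orbit of Step 4, placed in $H\times\{0\}$, is consequently a subsequence of an orbit of the four projections. That orbit does not converge weakly. ■
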